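# Can Another Variant Outrun the Shadow-Vertex-Algorithm on the Average? – A Comparison for Every Rotation-Symmetric Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the variants of the Simplex-Method on random linear programs

$$\text{maximize } v^Tx \text{ subject to } a_1^Tx\le 1,\dots,a_m^Tx\le 1,$$

where $a_1,\dots,a_m,v$ are independent with a common rotation-symmetric distribution on $\mathbb R^n\setminus\{0\}$, $n\ge3$. We count the steps of Phase II from a vertex chosen independently of $v$. The Shadow-Vertex-Algorithm (SVA) starts at the optimum of a fixed auxiliary objective. For the uniform distribution on the sphere, no variant has an essentially better growth in $m$ than the SVA. We ask whether this is true for every distribution.

It is not. For each $n\ge3$ we construct a distribution on the unit ball such that, for infinitely many $m$, the SVA needs at least $m^{1/(n-1)}/\ln m$ steps on the average, while a shortest improving path from the same vertex needs at most $m^{1/(2(n-1))}\ln m$. Along a second sequence of $m$, with probability tending to 1, the SVA is equally slow and the shortest path stays below a prescribed, arbitrarily slowly diverging function of $m$.

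Such $m$ are always rare. For every distribution and every $\varepsilon>0$ we prove

$$E_{m,n}[s^{\rm SVA}]\le C(\varepsilon)\,n\,\big(E_{m,n}[s^{var}]+n\big)\quad\text{for all variants}$$

and for all $m$ outside a set of upper logarithmic density at most $\varepsilon$. The constant depends on $\varepsilon$ only.

**Keywords:** Linear Programming, Average-Case Complexity, Random Polytopes, Percolation

**AMS-Classification:** 90C05, 60D05, 60K35

## 1 The Question and its Significance

### 1.1 Notation

Let $m\ge n\ge3$ and $d:=n-1$. Our problem is to maximize $v^Tx$ over

$$X:=\{x\in\mathbb R^n\mid a_1^Tx\le1,\dots,a_m^Tx\le1\}.$$

In the Rotation-Symmetry-Model (RSM), the vectors $a_1,\dots,a_m,v$ are independent copies of a rotation-symmetric random vector $a\neq0$. We require neither a density nor a bounded support. The problem is nondegenerate almost surely. For an $n$-element index set $\Delta$, let $x_\Delta$ be the basic solution, let $h(\Delta):=1/\|x_\Delta\|$, and let $\operatorname{cone}(\Delta)$ be the cone spanned by the $a_i$, $i\in\Delta$.

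Phase I delivers a vertex $x_0$, and we always assume that $v$ is independent of $(a_1,\dots,a_m,x_0)$. The *standard Phase I* delivers the maximizer of $u^Tx$ for a fixed unit vector $u$. If that maximizer does not exist, no steps are counted.

Phase II produces a *Simplex-Path* $x_0,\dots,x_s$ of adjacent vertices with increasing objective values. It ends at the optimum or at a vertex that exhibits unboundedness. Trivially $s\le m^n$. A *variant* is any rule for choosing this path, and $s^{var}$ is its number of steps. The variant that follows a shortest Simplex-Path needs $s^{\min}$ steps.

**Remark 1.** We use three known facts [5, 6].

1. A vertex $x_\Delta$ maximizes $w^Tx$ if and only if $w\in\operatorname{cone}(\Delta)$. We call this cone the *cone of the vertex*.
2. Let the objective move along a ray $w+\xi v$ with increasing $\xi$, in a plane chosen independently of the $a_i$. As long as optima exist, the successive optimal vertices are almost surely adjacent and improve $v^Tx$.
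3. Let $S$ be the number of *shadow vertices*, whose cones meet a fixed two-dimensional subspace outside the origin. Borgwardt's theorem [6] states, with an absolute constant $C$ and for every RSM-distribution, that
$$E_{m,n}[S]\le C\,n^2m^{1/d}.\tag{1}$$

The cones of the shadow vertices cut intervals out of the unit circle of the subspace. By rotation symmetry,

$$\text{a fixed arc of length }\ell\text{ contains on the average at most }\ell\,E_{m,n}[S]/\pi\text{ of their endpoints.}\tag{2}$$

The SVA uses the standard Phase I and moves the objective along the arc from $u$ to $v$. Hence $s^{\rm SVA}\le S$. More generally, a *shadow path* is any Simplex-Path whose cones cover the arc from some $u'$ in the cone of $x_0$ to $v$. Here $u'$ may depend on all the data.

### 1.2 Complexity of the variants

Borgwardt and Huhn [7] studied the densities proportional to $(1-\|a\|^2)^z$ on the unit ball. By measuring Simplex-Paths in angles, they obtained a lower bound of order nearly $m^{1/(n+1+2z)}$ for all variants. For $z\to-1$, the uniform distribution on the sphere, this almost matches the growth of (1) in $m$. For that distribution, with a Poisson number of constraints of mean $m\ge2^{\Omega(n)}$, Bonnet, Dadush, Grupel, Huiberts and Livshyts [4] proved that the diameter is at least $c\,n\,m^{1/d}$ with high probability. Bach and Huiberts [1] gave a related lower bound for specially chosen smoothed instances. In the worst case, polytopes are known on which all shadow paths are exponentially long, see Black and Xue [3].

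In [7] the chosen family is regarded as representative of all distributions with bounded support. This suggests a question that we have not found in the literature: *is the SVA essentially the best variant for each single RSM-distribution?*

The first half of our answer is negative (Theorem 2). For each $n\ge3$ there is one distribution on the unit ball such that, with the standard Phase I and for infinitely many $m$,

$$E_{m,n}[s^{\rm SVA}]\ge \frac{m^{1/d}}{\ln m}\qquad\text{and}\qquad E_{m,n}[s^{\min}]\le m^{1/(2d)}\ln m .$$

The polyhedron $X$ then resembles a coarse polytope with a few corners rounded off by many tiny facets. Shadow paths run across the rounded corners, but an improving path can steer around them.

The second half is positive (Theorem 1). To state it we need an effective number of constraints. Let $\bar G(h):=P(a^Tu>h)$. This function is continuous, equals $\frac12$ at $h=0$, and decreases strictly for $h\ge0$ as long as it is positive. For real $\mu\ge2$ define $h_\mu$ by $\bar G(h_\mu)=1/\mu$, and let $h_\mu:=0$ for $0<\mu<2$. Put

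$$p(\mu):=P(\|a\|\ge h_\mu),\qquad N(\mu):=\mu\,p(\mu).\tag{3}$$

For $A\ge2$, we call $m$ *$A$-regular* if

$$p(m/\xi)\le \xi^A p(m)\quad\text{and}\quad p(\xi m)\ge \xi^{-A}p(m)\qquad\text{for all }\xi\ge2.\tag{4}$$

For every distribution, every variant and every $A$-regular $m$ we shall prove

$$E_{m,n}[s^{var}]+n\ge c_A\,n\,N(m)^{1/d},\qquad E_{m,n}[s^{\rm SVA}]\le C_A\,n^2N(m)^{1/d},$$

with constants depending on $A$ only. The remaining $m$ have upper logarithmic density at most $12/A$.

Several ingredients come from earlier work. $N(m)$ is the expected number of points in the *wet part* of the distribution. Bárány, Fradelizi, Goaoc, Hubard and Rote [2] compared it with the number of vertices of a random polytope. They used concentric circles to make it drop abruptly, and they asked whether it controls that vertex number for a set of $m$ of positive density. Our example also lives on concentric spheres. The integral condition in Lemma 2 is Martin's condition for greedy lattice animals [10], transferred to continuous paths in [9]. The gain of a factor $n$ by counting facets is due to [4]. The path counting in section 4.3 is that of Lipschitz percolation [8].

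Section 2 collects the geometrical tools. Theorem 1 is derived in section 3 and Theorem 2 in section 4. In sections 2 and 3, the letters $c,C$ denote positive absolute constants.

## 2 Geometrical Background

### 2.1 The angular size of a facet

We identify nonzero vectors with their directions and use the angle $\measuredangle$ as distance. Caps on the unit sphere are open unless stated otherwise. Let $\sigma(t)$ be the normalized measure of a cap of angular radius $t$.

The angle between a fixed and a uniform direction has density proportional to $\sin^{d-1}t$. Since $\int_0^\pi\sin^{d-1}t\,dt\ge2/d$, this density is at most $d\,t^{d-1}$. Moreover $\sigma(t)/t^d$ decreases and $\sigma(\pi)=1$. Hence

$$(t/\pi)^d\le\sigma(t)\le t^d\qquad(0<t\le\pi).\tag{5}$$

Fix a level $h>0$ and call $a_i$ *long* if $\|a_i\|\ge h$. Put $\theta_i:=\arccos(h/\|a_i\|)$ for long vectors and $\theta_i:=0$ for the others. Let $\rho(x)$ be the angle from $x$ to the nearest long vector, truncated at $\pi/2$.

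If $x\in X\setminus\{0\}$, the constraint of that nearest vector gives $h\|x\|\cos\rho(x)\le1$. In particular, $X$ is bounded if $\max\rho<\pi/2$. If in addition $a_i^Tx=1$, then

$$\cos\measuredangle(x,a_i)=\frac1{\|x\|\,\|a_i\|}\ge\cos\theta_i\cos\rho(x)\ge\cos(\theta_i+\rho(x)).$$

So we have

$$\measuredangle(x,a_i)\le\theta_i+\rho(x)\qquad\text{for all }x\in X\text{ with }a_i^Tx=1.\tag{6}$$

A facet can therefore be large for two reasons only: its own vector is far above the level $h$, or it meets a large cap without long vectors.

### 2.2 Counting random points along a curve

Both kinds of large facets will be controlled by the same estimate. The *length* of a tuple $(q_1,\dots,q_j)$ of directions is $\sum_{i<j}\measuredangle(q_i,q_{i+1})$. Let $V_j(\ell)$ be the probability that $j$ independent uniform directions form a tuple of length at most $\ell$. Then $V_1=1$. For $j=k+1\ge2$ the successive angles are independent, and Dirichlet's integral gives

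$$V_{k+1}(\ell)\le\frac{(d!)^k\ell^{dk}}{(dk)!}\le\Big(\frac{e\ell}{k}\Big)^{dk}.\tag{7}$$

Consider a random collection of tuples such that, for some $\Lambda$ and all $j\ge1$, $\ell>0$,

$$P(\text{it contains a $j$-tuple of length}\le\ell)\le \Lambda^jV_j(2\ell).\tag{8}$$

Let $Z$ be the supremum of $j/\max(1,\text{length})$ over its tuples, where $j$ is the number of entries. Put $Z=0$ if the collection is empty.

The event $Z>y$ requires a $j$-tuple with $j>y$ and length below $j/y$. By (7) and $y<2^j$,

$$V_j(2j/y)\le(4e/y)^{d(j-1)}\le(8e/y)^{dj}.$$

For $y=8e\Lambda^{1/d}\xi$ with $\xi\ge2$, this yields $P(Z>y)\le\sum_{j\ge1}\xi^{-dj}\le2\xi^{-2}$. Integration over $y$ proves:

**Lemma 1.** *Condition (8) implies $E[Z]\le66\,\Lambda^{1/d}$.*

## 3 Bounds on the average number of steps for an arbitrary distribution

### 3.1 A lower bound for all variants

We keep the level $h$ and put

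$$\nu(t):=m\,P(\|a\|\cos t\ge h)\qquad(0\le t<\pi/2).$$

Assume $\nu(0)>0$ and let $\delta:=\nu(0)^{-1/d}$, the typical spacing of the long vectors. We want to show that a path needs about $1/\delta$ facets, provided that $\int\nu(t)^{1/d}dt$ is small.

**Two applications of Lemma 1.** For $t>0$, let $Z_t$ be the variable $Z$ for the tuples of distinct vectors $a_i$ with $\theta_i\ge t$. Norms and directions are independent, so (8) holds with $\Lambda=\nu(t)$.

Let $Z'_t$ be the variable $Z$ for the tuples of centres of pairwise disjoint caps of radius $t$ without long vectors. Suppose that such a $j$-tuple of length at most $\ell$ exists. Its centres are at least $2t$ apart. If we move each by less than $t/2$, the length stays at most $2\ell$, and the caps of radius $t/2$ about the new centres are disjoint and empty. So the tuples with these last properties have measure at least $\sigma(t/2)^j$. Their expected measure is at most $V_j(2\ell)e^{-j\nu(0)\sigma(t/2)}$. By Markov's inequality, (8) holds with

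$$\Lambda=e^{-\nu(0)\sigma(t/2)}/\sigma(t/2).$$

We have $y^d/d\ge y$ for $y\ge2$. Together with (5), this gives $\Lambda^{1/d}\le(2\pi/t)\,e^{-t/(2\pi\delta)}$ for $t\ge4\pi\delta$.

Consequently there are absolute constants $c_0\in(0,1)$ and $K\ge4\pi$ such that the condition

$$\int_0^{\pi/2}\nu(t)^{1/d}\,dt\le c_0\tag{9}$$

implies $E[R]\le1/200$, where

$$R:=\int_0^{\pi/2}Z_t\,dt+\int_{K\delta}^{\pi/2}Z'_t\,dt .$$

Assume (9) and, for the moment, $K\delta\le1/100$. We work on the event $R\le1/100$, which has probability at least $\frac12$. Tuples with one entry show that then $\max\theta_i\le1/100$ and $\max\rho\le1/50$. Thus $X$ is bounded.

**The distance to be covered.** By (6), the generators of the cone of the optimal vertex $x_s$ lie within the angle $3/100$ of $x_s$. By convexity, so does $v$. Given the $a_i$ and $x_0$, we have $\measuredangle(x_0,v)\ge\pi/2$ with probability $\frac12$. So with probability at least $\frac14$ both $R\le1/100$ and $\measuredangle(x_0,x_s)\ge1$ hold. We assume this from now on.

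**A chain of caps.** For the facet of $X$ belonging to $a_i$, let $x^*$ be a point of it at which $\rho$ is maximal. We give the facet a type, a centre and a size $r$:

- type 1, centre $a_i$ and size $r=\theta_i$, if $\theta_i\ge\rho(x^*)$;
- type 2, centre $x^*$ and size $r=\rho(x^*)$, otherwise.

By (6), the facet lies in the closed cap of radius $4r$ about its centre.

During any $d$ consecutive pivot steps, at least one constraint stays active. Hence the path is covered by at most $s/d+1$ facets, and successive ones intersect. From their closed caps choose a shortest sequence $B_1,\dots,B_k$ such that $x_0\in B_1$, $x_s\in B_k$ and successive caps intersect. Then the facets are distinct, nonsuccessive caps are disjoint, and $k\le s/d+1$.

Let $r_1,\dots,r_k$ be the sizes and $\ell:=8\sum r_j$. Then $\ell\ge\measuredangle(x_0,x_s)\ge1$, and every subsequence of the centres has length at most $\ell$. So at most $\ell Z_t$ members of type 1 have size at least $t$. Treating even and odd positions separately, we see that at most $2\ell Z'_t$ members of type 2 have size at least $t$. Integration over $t$ gives

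$$\frac\ell8=\sum_j r_j\le kK\delta+2\ell R\le kK\delta+\frac{\ell}{50}.$$

Therefore $kK\delta\ge1/10$, and $s+d\ge d/(10K\delta)$ holds with probability at least $\frac14$. In the excluded case $K\delta>1/100$, the number $1/\delta$ is bounded and the following inequality is trivial. We have proved:

**Lemma 2.** *If the level $h$ satisfies (9), then every variant has*

$$E_{m,n}[s^{var}]+n\ge c\,n\,\nu(0)^{1/d}.$$

### 3.2 An upper bound for the Shadow-Vertex-Algorithm

We now remove the irrelevant constraints from (1). For $\Delta=\{1,\dots,n\}$,

$$E_{m,n}[S]=\binom mn E\Big[\mathbf 1\{\operatorname{cone}(\Delta)\setminus\{0\}\text{ meets the plane}\}\,\big(1-\bar G(h(\Delta))\big)^{m-n}\Big].\tag{10}$$

A shadow vertex with $\bar G(h(\Delta))\le1/\mu$ has $h(\Delta)\ge h_\mu$. So all its generators have norm at least $h_\mu$, and it remains a shadow vertex when the shorter vectors are deleted. Given their number, the remaining vectors again follow an RSM-distribution. By (1) and Jensen's inequality, in a sample of any size $m'\le m$ the expected number of such vertices is at most

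$$Cn^2\,(m\,p(\mu))^{1/d}.\tag{11}$$

We sort the shadow vertices by the value of $m\bar G(h(\Delta))$. Those with value at most $16n$ are covered by (11).

For $j\ge4$, consider the values in $(2^jn,2^{j+1}n]$. Since $\bar G\le\frac12$, they occur only if $m>2^{j+1}n$. We compare their contribution to (10) with that of the same range of $h(\Delta)$ at the sample size $m'=\lfloor m/2^j\rfloor$. The quotient of the integrands is

$$\frac{\binom mn}{\binom{m'}n}\big(1-\bar G(h(\Delta))\big)^{m-m'}\le\big(e\,2^{j+1}\exp(-2^{j-1})\big)^n\le\exp(-2^{j-3}).$$

Now (11) applies at the size $m'$. Writing the first class as $j=3$, we obtain

$$E_{m,n}[s^{\rm SVA}]\le Cn^2\sum_{j\ge3}\exp(-2^{j-3})\Big(m\,p\Big(\frac m{2^{j+1}n}\Big)\Big)^{1/d}.\tag{12}$$

### 3.3 Discussion of the parameter $m$

**Regular values.** Let $m$ be $A$-regular and $\phi:=N(m)^{1/d}$. By (4) and $n^{1/d}\le2$, the last factor in (12) is at most $2^{(j+2)A}\phi$. Hence $E_{m,n}[s^{\rm SVA}]\le C_An^2\phi$.

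For the lower bound we use the level $h=h_{\kappa^dm}$, with $\kappa\ge2$ to be chosen. By (4) and monotonicity,

$$\kappa^{-A}\phi\le\nu(0)^{1/d}\le\phi.\tag{13}$$

A vector of norm at least $h/\cos t$ whose angle to $u$ is below $t$ satisfies $a^Tu>h$. Thus $\nu(t)\sigma(t)\le m\bar G(h)=\kappa^{-d}$, and

$$\nu(t)^{1/d}\le\frac{\pi}{\kappa t}.\tag{14}$$

This alone would leave a logarithm in (9). Regularity improves it as follows.

Suppose $\nu(t)>0$, and put $h':=h/\cos(t/2)$. Because $\cos t\le\cos^2(t/2)$, the same argument gives $\nu(t)\sigma(t/2)\le m\bar G(h')=:1/\xi$. Here $\xi\ge\kappa^d\ge2$ and $h'=h_{\xi m}$. So (4) yields

$$\nu(t/2)=m\,p(\xi m)\ge\xi^{-A}\phi^d.$$

Applying (14) at $t/2$, we get

$$\nu(t)^{1/d}\le\frac{2\pi}{t}\,\xi^{-1/d}\le\frac{2\pi}{t}\Big(\frac{2\pi}{\kappa t\phi}\Big)^{1/A}.\tag{15}$$

We use $\nu(t)^{1/d}\le\phi$ for $t\le c_0/(2\phi)$, and (15) for larger $t$. The integral in (9) is then at most

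$$\frac{c_0}2+2\pi A\Big(\frac{4\pi}{\kappa c_0}\Big)^{1/A}.$$

This is at most $c_0$ for a $\kappa$ depending on $A$ only. Lemma 2 and (13) give $E_{m,n}[s^{var}]+n\ge c_An\phi$.

**The frequency of irregular values.** For $\mu\ge2$ we have $p(\mu)\ge2\bar G(h_\mu)=2/\mu$. So $\psi(y):=-\ln p(e^y)$ is nondecreasing, and $0\le\psi(y)\le\max(y,0)$.

If $m\le M$ violates (4), then $\ln m$ is an endpoint of a closed interval $L$ of length $|L|\ge\ln2$ on which $\psi$ increases by more than $A|L|$. Since $A\ge2$, the bound on $\psi$ forces $L\subset[0,2\ln M]$.

A minimal subfamily of these finitely many intervals with the same union splits into two families of disjoint intervals. Its total length is therefore at most $2\psi(2\ln M)/A\le4\ln M/A$. The sum of $1/m$ over $\ln m\in L$ is at most $1+|L|\le3|L|$. So the sum of $1/m$ over all irregular $m\le M$ is at most $12\ln M/A$.

**Arbitrary values.** Put $\Phi(m):=\sup_{0<\mu\le m}N(\mu)^{1/d}$, so that $1\le\Phi(m)\le m^{1/d}$. We have $m\,p(m/\xi)=\xi N(m/\xi)$. Hence (12) gives $E_{m,n}[s^{\rm SVA}]\le Cn^2\Phi(m)$.

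Conversely, choose $\mu\le m$ with $\phi:=N(\mu)^{1/d}\ge\max(1,\Phi(m)/2)$, and let $\kappa:=\pi(1+\ln\phi)/c_0$. If $\phi<2\kappa$, then $\Phi(m)$ is bounded by an absolute constant, and the lower bound in part 3 below is trivial. Otherwise $m':=\lfloor\mu/\kappa^d\rfloor\ge2^d\ge n$.

At the sample size $m'$ and the level $h_\mu$, inequality (14) holds again, and $\phi/(2\kappa)\le\nu(0)^{1/d}\le\phi/\kappa$. The integral in (9) is at most $\kappa^{-1}\int_0^{\pi/2}\min(\phi,\pi/t)\,dt\le c_0$, so Lemma 2 applies.

Altogether we have derived the positive half of the answer.

**Theorem 1.** *Let $n\ge3$ and $A\ge2$, and consider any RSM-distribution. The SVA uses the standard Phase I. The other variants may use any Phase I that is independent of $v$.*

1. *For every $A$-regular $m\ge n$ and every variant,*
$$E_{m,n}[s^{var}]+n\ge c_A\,n\,N(m)^{\frac1{n-1}},\qquad E_{m,n}[s^{\rm SVA}]\le C_A\,n^2N(m)^{\frac1{n-1}}.$$
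*In particular, $E_{m,n}[s^{\rm SVA}]\le(C_A/c_A)\,n\,(E_{m,n}[s^{var}]+n)$.*
2. *For every $M\ge n$,*
$$\sum_{\substack{n\le m\le M\\ m\text{ not $A$-regular}}}\frac1m\le\frac{12}A\ln M.$$
3. *For every $m\ge n$ we have $E_{m,n}[s^{\rm SVA}]\le Cn^2\Phi(m)$. Moreover there is an $m'$ with $n\le m'\le m$ such that every variant satisfies*
$$E_{m',n}[s^{var}]+n\ge\frac{c\,n\,\Phi(m)}{\ln(2\Phi(m))}.$$

*The constants $c,C>0$ are absolute, and $c_A,C_A>0$ depend on $A$ only.*

## 4 A distribution on which the Shadow-Vertex-Algorithm is outrun

From now on $n\ge3$ is fixed, and $c,C$ may depend on $n$. We use the standard Phase I. Until section 4.4 we condition on $v$, normalize it to unit length, and put $\alpha:=\measuredangle(u,v)\in(0,\pi)$. We choose orthonormal coordinates with $v=e_1$ and $u=\cos\alpha\,e_1+\sin\alpha\,e_2$.

### 4.1 Two spheres

Let $0<\delta\le\frac12$ and $\lambda\ge\lambda_0$, where $\lambda_0=\lambda_0(n)$ is sufficiently large. Consider a distribution with the following properties:

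- $\|a\|=1$ has probability $q:=\lambda/(m\delta^d)\le\frac12$. Such vectors are called *outer*.
- All other vectors, called *inner*, have norm at most $\cos\delta$.
- $\|a\|=\cos\delta$ has probability $q'>0$.

Let $X^{out}$ be the polyhedron of the outer constraints.

For events that depend only on the outer vectors, we may replace these by a Poisson process with mean number $mq$. This costs a constant factor in upper bounds on probabilities. Indeed, the binomial law is that of $Y$ given $Y+Y'=m$, for independent Poisson variables $Y,Y'$ with means $mq$ and $m(1-q)$. By Stirling's formula, $P(Y'=k)/P(Y+Y'=m)\le C$ for all $k$. The independence statements below refer to the Poisson process.

A *small cell* is the cone of a vertex $x$ of $X^{out}$ with $\|x\|<1/\cos\delta$. Such a point satisfies all inner constraints strictly. So it is also a vertex of $X$, with the same cone. Equivalently, the generators of a small cell lie on the boundary of a cap of radius less than $\delta$ that contains no outer vector.

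A direction $w$ is *exposed* if it lies in the closure of a cap of radius $\delta$ without outer vectors.

**Remark 2.**

1. *A direction that is not exposed lies in a small cell.* If the outer vectors do not span $\mathbb R^n$, or if $w$ is outside their cone, then $w$ is in the closure of an empty hemisphere and is exposed. Otherwise $w$ lies in the cone of a vertex of $X^{out}$, hence in the closure of the corresponding empty cap. If that cap has radius at least $\delta$, then $w$ is exposed.
2. *Locality.* The outer vectors within $2\delta$ of $w$ decide whether $w$ is exposed. They also decide whether $w$ and a given $w'$ lie in a common small cell.
3. *A fixed set covered by $k$ caps of radius $\delta$ contains an exposed direction with probability at most $Ck\,e^{-c\lambda}$.* An empty cap of radius $\delta$ contains an empty cap of radius $\delta/2$ about a point of a fixed maximal $\delta/2$-separated set. At most $Ck$ of these points are relevant, and (5) applies to each.

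### 4.2 The length of the shadow paths

Put $\eta:=4\pi\,(\ln m/(mq'))^{1/d}$, and assume $\eta\le\delta$ and $\sin\alpha\ge80\delta$.

By the argument of Remark 2.3, every cap of radius $\eta$ contains a vector of norm $\cos\delta$, except with probability $C/m$. Suppose that this is so. We apply (6) with $h=\cos\delta$. At every vertex, the active inner vectors are within the angle $\eta$, and the active outer vectors are within $2\delta$. Hence all cones have angular diameter at most $4\delta$.

Call a direction *deep* if all outer vectors are more than $4\delta$ away from it. A cone containing a deep direction has only inner generators, so its diameter is at most $2\eta$. Thus every shadow path satisfies

$$s+1\ge\frac{\text{length of the deep part of its arc}}{2\eta}.\tag{16}$$

The arc starts at a unit vector $u'=\cos\alpha'\,e_1+\sin\alpha'\,e'$, where $e'\perp e_1$ is a unit vector and $\|u-u'\|\le4\delta$. It follows that $\alpha'\ge\sin\alpha'\ge\frac14\sin\alpha$ and $\|e'-e_2\|\le8\delta/\sin\alpha$. So for $t\le\frac14\sin\alpha$, the points at angle $t$ from $v$ on the two arcs from $u$ and from $u'$ are within $4\delta$ of each other.

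On the arc from $u$, take the points at the angles $(20l-10)\delta$ from $v$, for $1\le l\le k:=\lfloor\sin\alpha/(80\delta)\rfloor$. The caps of radius $10\delta$ about them are disjoint. Independently, each is free of outer vectors with probability at least $e^{-10^d\lambda}$. By Chebyshev's inequality, at least $\frac12ke^{-10^d\lambda}$ of them are free, except with probability $Ce^{10^d\lambda}/k$.

Each free cap yields a deep piece of length $2\delta$ on the arc from $u'$, simultaneously for all $u'$. By (16), *all* shadow paths from $x_0$ satisfy

$$s+1\ge c\,\sin\alpha\;e^{-10^d\lambda}\Big(\frac{mq'}{\ln m}\Big)^{1/d},\tag{17}$$

except with probability

$$\frac Cm+\frac{C\delta\,e^{10^d\lambda}}{\sin\alpha}.\tag{18}$$

### 4.3 Steering around the exposed directions

While the path rests at a vertex, the auxiliary objective may jump anywhere inside the cone of that vertex. This costs no pivot step. Afterwards it moves towards $v$ again, so by Remark 1.2 the path keeps improving $v^Tx$. We shall combine many small sideward jumps to avoid the exposed directions.

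Fix an integer $W\ge1$ and put

$$J:=\lceil\lambda\rceil,\qquad H:=10J^2\delta,\qquad\tau:=4WH.$$

Let $\Gamma$ be the part of the arc from $u$ to $v$ within $2\tau$ of its ends. Let $S_\Gamma$ count the steps that the SVA makes while its objective is in $\Gamma$. Our goal is to show that, outside an event of probability $C2^{-W}/\delta$,

$$s^{\min}\le\lambda^{4n}/\delta+S_\Gamma\qquad\text{whenever $X$ is bounded.}\tag{19}$$

This is trivial if $\alpha\le4\tau$. So let $\alpha>4\tau$.

**A grid of objectives.** We write $(t,y)$ for the direction of $\cos t\,e_1+\sin t\,e_2+y\,e_3$. Only values $\tau\le t\le\pi-\tau$ and $|y|\le(W+2)\delta<\frac1{10}$ will occur. In this range the angle between $(t,y)$ and $(t',y')$ lies between

$$\tfrac12\max(|t-t'|,|y-y'|)\quad\text{and}\quad|t-t'|+|y-y'|.\tag{20}$$

On a *meridian* $y=\beta\sin t$ the direction is that of $\cot t\cdot v+e_2+\beta e_3$. Decreasing $t$ therefore produces a Simplex-Path.

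Put $T:=\lfloor(\alpha-2\tau)/H\rfloor$ and $t_i:=\alpha-\tau-iH$. Then $8W\le T\le1/\delta$. For $0\le i<T$ and $|j|\le W$ we define the box

$$Q_{ij}:=\{(t,y)\mid t_{i+1}\le t\le t_i,\ |y-j\delta|\le2\delta\}.$$

It has three *links*, which lead from $(t_i,j\delta)$ to $(t_{i+1},j'\delta)$ with $|j'-j|\le1$.

For a link, let $\beta_0,\dots,\beta_J$ be equally spaced, with $\beta_0=j\delta/\sin t_i$ and $\beta_J=j'\delta/\sin t_{i+1}$. For $t,t'\in[t_{i+1},t_i]$ we have

$$\Big|\frac{\sin t}{\sin t'}-1\Big|\le\frac H{\sin\tau}\le\frac\pi{8W}\le\frac1{W+1}.$$

Hence $|\beta_0\sin t-j\delta|\le\delta$ and $|\beta_J\sin t-j'\delta|\le\delta$. So all these meridians stay in the box, and successive ones are at most $3\delta/J$ apart.

For the $k$-th jump of the link, $1\le k\le J$, we make $J$ *trials*, at the values

$$t=t_i-10\delta\,\big((k-1)J+l\big),\qquad l=1,\dots,J.$$

A trial *succeeds* if $(t,\beta_{k-1}\sin t)$ and $(t,\beta_k\sin t)$ lie in a common small cell.

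If a trial fails, then either the first point is exposed, or the short arc between the two points leaves a cone of $X^{out}$. We apply Remark 2.3, and we apply (1) and (2) to $X^{out}$. The failure probability is at most

$$Ce^{-c\lambda}+C\,\frac{\delta}J\,(mq)^{1/d}\le Ce^{-c\lambda}+C\lambda^{1/d-1}\le\frac12 .$$

Here we have used $d\ge2$. By (20) and Remark 2.2, the $J$ trials of a jump are independent.

**Good boxes.** We call $Q_{ij}$ *good* if

1. it contains no exposed direction,
2. at most $\lambda^4$ outer vectors lie within $2\delta$ of it, and
3. each jump of each of its three links has a successful trial.

A box is covered by $C\lambda^2$ caps of radius $\delta$. So the three conditions fail with probabilities at most $C\lambda^2e^{-c\lambda}$, $C/\lambda$ and $3J2^{-J}$, the second by Markov's inequality. For large $\lambda_0$, a box is therefore bad with probability at most $12^{-84}$. By (20) and Remark 2.2, the states of boxes with the same values of $i\bmod2$ and $j\bmod14$ are mutually independent.

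Almost surely, none of the finitely many grid and trial points lies on the boundary of a cone. In a good box, every link is then realized by a Simplex-Path between the optimal vertices of its endpoints: follow the meridians and jump at successful trials. This path uses only small cells that meet the box. By condition 2 it has at most $\lambda^{4n}$ steps.

**A chain of good boxes.** We treat the pairs $(i,j)$ with $0\le i<T$, $j\in\mathbb Z$ as sites, and declare them good if $|j|>W$. Put

$$b(i):=\min\Big(\frac i2-W,\ 0,\ \frac{T-1-i}2-W\Big).$$

A site is *reachable* if some walk leads to it from a site with $j<b(i)$, using the moves

- $(i,j)\to(i,j+1)$, allowed if the new site is bad;
- $(i,j)\to(i\pm1,j-1)$, always allowed.

Let $f(i)$ be one more than the largest reachable $j$ in column $i$. Then $(i,f(i))$ is good, $f\ge b$, and $|f(i+1)-f(i)|\le1$.

Suppose that $f(i)>b(i)+W$ for some $i$. Then a site with excess $j-b(i)>W-1$ is reachable. A shortest walk to it is self-avoiding, and only its first site has negative excess. An upward move raises the excess by 1, and a diagonal move lowers it by at least $\frac12$. So the first site has excess in $[-1,0)$, which leaves $T$ choices.

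If the walk has $k$ moves, of which $U$ go upward, then $U-(k-U)/2>W-1$. Hence $k\ge W$ and $U\ge k/3$. The walk thus enters at least $k/84$ bad sites from one of the 28 independent classes. The probability that such a walk exists is at most

$$CT\sum_{k\ge W}3^k12^{-k}\le C\,2^{-W}/\delta .$$

Outside this event we have $b\le f\le b+W$. Then $|f|\le W$, and

$$f(0)\le0\le f(2W),\qquad f(T-1)\le0\le f(T-1-2W).$$

So $f$ has zeros $i_0\le2W$ and $i_1\ge T-1-2W$. They satisfy $t_{i_0}\ge\alpha-2\tau$ and $t_{i_1}\le2\tau$.

Now we follow the SVA from $u$ to $(t_{i_0},0)$, then the links along $f$ to $(t_{i_1},0)$, and then the SVA to $v$. This is a Simplex-Path with at most $S_\Gamma+T\lambda^{4n}$ steps, which proves (19).

**Evaluation.** By Wendel's formula [11], $X$ is unbounded with probability $2^{1-m}\sum_{k<n}\binom{m-1}k\le Cm^{-n}$. Note also that $1/\delta\le m$.

First take $W=\lceil(n+1)\log_2m\rceil$. The exceptional events have probability at most $Cm^{-n}$, and there we use $s\le m^n$. By (1) and (2), $E[S_\Gamma]\le C\tau m^{1/d}$. So

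$$E[s^{\min}]\le\lambda^{4n}/\delta+C\lambda^2\delta\,m^{1/d}\ln m+C.\tag{21}$$

Next take $W=\lceil2\log_2(1/\delta)\rceil$. The set $\Gamma$ contains an exposed direction with probability at most $CW\lambda^2e^{-c\lambda}$. If it contains none, then $S_\Gamma$ is at most the number of shadow vertices of $X^{out}$, whose mean is at most $C\lambda^{1/d}/\delta$. Markov's inequality gives

$$P\big(s^{\min}>2\lambda^{4n}/\delta\big)\le C\Big(\delta+\frac1\lambda+\lambda^2e^{-c\lambda}\ln\frac1\delta\Big).\tag{22}$$

Both (21) and (22) are uniform in $\alpha$, so they remain true for random $v$.

### 4.4 Discussion of the parameters $\lambda$ and $\delta$

Let $g(m)\to\infty$ be given. We may assume $g(m)\le\ln m$. For large $m$ we use two choices.

*Choice A:* $\lambda=\lambda_0$ and $\delta=m^{-1/(2d)}(\ln m)^{-1/2}$. Then (21) gives $E[s^{\min}]\le Cm^{1/(2d)}\sqrt{\ln m}$.

*Choice B:* $\lambda=\sqrt{\ln g(m)}$ and $\delta=g(m)^{-1/2}$. Then eventually $2\lambda^{4n}/\delta\le g(m)$, and the right side of (22) tends to 0.

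With either choice, $q\to0$ and $\delta e^{10^d\lambda}\to0$, and eventually $e^{10^d\lambda}\le(\ln m)^{1/8}$. Suppose also that $q'\ge(\ln m)^{-1/4}$. Then eventually $\eta\le\delta$, and the right side of (17) is at least $c\sin\alpha\;m^{1/d}(\ln m)^{-3/4}$. For each fixed $\alpha$, the probability (18) tends to 0. By dominated convergence over $v$, all shadow paths have at least $2m^{1/d}/\ln m$ steps with probability tending to 1.

It remains to realize infinitely many of these situations with a single distribution. We choose $m_1<m_2<\cdots$ inductively, starting from $m_0:=1$. Let $\delta_k$ and $q_k$ be the values of $\delta$ and $q$ at $m=m_k$, under Choice A for odd $k$ and under Choice B for even $k$. We take $m_k$ so large that

$$\delta_k\le2^{-k},\qquad q_k\le2^{-k-1}m_{k-1}^{-n-2},\qquad\text{and, for }k\ge2,\quad q_{k-1}\ge(\ln m_k)^{-1/4}.$$

Put $r_k:=\prod_{l>k}\cos\delta_l\in(0,1)$ for $k\ge0$. Our distribution places the mass $q_k$ uniformly on the sphere of radius $r_k$ for each $k\ge1$. The remaining mass is spread uniformly on the sphere of radius $r_0$.

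The spheres outside the $k$-th one carry mass at most $m_k^{-n-2}$. Move this mass to the radius $r_0$. This changes a sample of size $m_k$ with probability at most $m_k^{-n-1}$, and it changes expected step numbers by at most $1/m_k$. After scaling by $1/r_k$ we are, for large $k$, in the situation of section 4.1 with $\delta=\delta_k$, $q=q_k$ and $q'=q_{k-1}$. This completes the negative half of the answer.

**Theorem 2.** *Let $n\ge3$ and $g(m)\to\infty$. There are an RSM-distribution supported in the unit ball and a sequence $m_1<m_2<\cdots$ such that the following holds for the standard Phase I and $m=m_k$.*

1. *With probability tending to 1 as $k\to\infty$, every shadow path from $x_0$ has at least $2m^{1/(n-1)}/\ln m$ steps. In particular, for all large $k$,*
$$E_{m,n}[s^{\rm SVA}]\ge m^{\frac1{n-1}}/\ln m .$$
2. *For all large odd $k$,*
$$E_{m,n}[s^{\min}]\le m^{\frac1{2(n-1)}}\ln m .$$
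3. *Along the even $k$,*
$$P\big(s^{\min}\le g(m)\big)\to1 .$$

### 4.5 Concluding Remarks

The phenomenon of Theorem 2 cannot occur for the usual distributions. Let $\zeta$ be the first coordinate of a uniform unit vector. For $\mu>2$ and $h=h_\mu$ we have

$$\frac1{N(\mu)}=E\Big[\mathbf 1\{\zeta>0\}\,\frac{P(\|a\|\ge h/\zeta\mid\zeta)}{P(\|a\|\ge h)}\Big].$$

If $\ln\|a\|$ has a nondecreasing hazard rate, then $N$ is therefore nondecreasing, and every $m$ is 2-regular. This covers the Gaussian distribution. It also covers the family of [7]. There the density of $\ln\|a\|$ is proportional to $(1-e^{2y})^ze^{ny}$ on $y<0$, which is log-concave for $z\ge0$ and increasing for $z<0$.

For that family, $\bar G(h)\le P(\|a\|\ge h)\,\sigma(\arccos h)$, and inequality (55) of [7] says $\arccos h_m\le4.5\,m^{-1/(n+1+2z)}$. So Theorem 1 contains the bound

$$E_{m,n}[s^{var}]+n\ge c\,n\,m^{\frac1{n+1+2z}}$$

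for all $m\ge n\ge3$ and $z>-1$, with an absolute constant.

Three questions remain open here. First, our fast path uses global information about the outer constraints, and we do not know whether a classical local rule, such as Greatest Improvement, can gain a power of $m$ over the SVA. Second, a factor $n$ separates the two bounds in part 1 of Theorem 1. Third, we do not know whether some distribution allows a variant to save more than a square root in the mean. Under Choice A no more can be saved: Lemma 2 with $h=1$ gives $E[s^{var}]+n\ge c/\delta$, so the exponent in part 2 of Theorem 2 is exact for our example.
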